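\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\val}{\mathrm{val}}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\drop}{\mathrm{drop}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}

\title{Optimal Boosting in the Presence of General Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what black-box boosting can achieve in distribution-independent learning with noisy labels. A learning guarantee specifies the permitted noise, a loss, and a bound on the loss in terms of the noise. Weak and strong learning with random, Massart, or agnostic noise are examples, with any finite number of classes. Given the guarantee of the base learner and the desired guarantee, we show that the optimal error is the value of a finite-dimensional problem about a single example. A polynomial-time booster attains this value, and no booster with subexponentially many examples and calls beats it. For weak base learners, we also determine the optimal error for each fixed number of calls. As applications, we find the optimal error of efficient halfspace learning for every guarantee with binary labels (the lower bound is for statistical query algorithms), give a multiclass Massart booster, and show that boosting is impossible under Tsybakov noise.
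\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A boosting algorithm turns a learner with a weak accuracy guarantee into one with a strong guarantee. Without noise, any advantage over random guessing can be amplified to arbitrarily small error~\cite{Sch90}, and the optimal number of calls to the weak learner is known~\cite{Fre95}.

With noisy labels, each model has had its own answer. Under random classification noise (RCN) of rate $\eta$, the error with respect to the target can be reduced to $\eta$ and no further~\cite{KS03}. In the agnostic model, the optimal error $\opt$ can be approached~\cite{KMV08,KK09,Fel10}. Under Massart noise, the label of $x$ is flipped with an unknown probability $\eta(x)\le\eta$. For this model, Diakonikolas, Impagliazzo, Kane, Lei, Sorrell, and Tzamos~\cite{DIK21} showed that the limit is essentially misclassification error $\eta$, even when $\opt\ll\eta$. They proposed the development of a general theory of boosting for semi-random noise. We address that proposal through the following question:

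\begin{center}
\emph{Given any noise model and any guarantee on the base learner,\\ what is the best error that boosting can achieve?}
\end{center}

\paragraph{Learning Guarantees.}
Concepts are functions $f:X\to V$, where $V$ is finite. For a distribution $D$ on labeled examples $(x,y)$, let $\nu_x$ be the law of $y$ given $x$. We write $\Delta(Y)$ for the set of distributions on $Y$.

\begin{definition}[Guarantee]\label{def:guarantee}
A \emph{guarantee} $G$ consists of a finite label set $Y$, a finite set $A$ of actions, a loss $\ell:A\times V\times Y\to\R$, and an \emph{allowance} $\phi:V\times\Delta(Y)\to\R\cup\{+\infty\}$. Each $\phi(c,\cdot)$ is convex and piecewise linear on a nonempty polytope, and is $+\infty$ outside it. All data are rational. Put
\[
G(a,c,\nu)=\E_{y\sim\nu}[\ell(a,c,y)]-\phi(c,\nu).
\]
The \emph{excess} of a randomized hypothesis $h:X\to A$ is $G(h;f,D)=\E[G(h(x),f(x),\nu_x)]$. The input $(f,D)$ is \emph{legal} if $\phi(f(x),\nu_x)<\infty$ almost surely. A \emph{$G$-learner} for a class $\C$ takes $\eps,\delta>0$ and i.i.d.\ examples from any legal input with $f\in\C$. With probability $1-\delta$, it outputs a hypothesis of excess at most $\eps$.
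\end{definition}

The following examples have loss $\one[a\ne y]$, and $\eta=1-\nu(c)$ denotes the local noise rate.
\begin{center}
\begin{tabular}{lll}
Guarantee & Legal noise & Allowance\\\hline
Weak PAC learning & $\eta=0$ & $1/2-\gamma$\\
Learning with RCN & $\eta=\eta_0$ & $\eta_0$\\
Weak Massart learning & $\eta\le1/2-\alpha$ & $1/2-\gamma$\\
Massart learning to the noise bound & $\eta\le\eta_0$ & $\eta_0$\\
Massart learning to $\opt$ & $\eta\le\eta_0$ & $\eta$\\
Weak agnostic learning & any & $1/2-\gamma(1/2-\eta)$\\
Agnostic learning to $C\cdot\opt$ & any & $C\eta$
\end{tabular}
\end{center}
Other choices describe error with respect to $f$, one-sided noise, partial labels, multiple annotators, lists, and abstention.

A guarantee is \emph{feasible} if for every $\nu$ there is $a\in\Delta(A)$ with $G(a,c,\nu)\le0$ for all $c$. This says that the guarantee can be met on a one-point domain by a learner that knows the label distribution.

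\subsection{Our Results}

Let $W$ be the guarantee of the base learner, with labels $Y'$ and actions $A'$. Let $G$ be the desired guarantee, with labels $Y$ and actions $A$.

A \emph{type} is a pair $z=(c,\nu)$ at which the allowance of $G$ is finite. A \emph{profile} is a finitely supported distribution $\pi$ on types. It describes a region of the domain whose points the booster cannot tell apart. Let $G(\pi)=\min_a\E_{z\sim\pi}G(a,z)$ be the excess of the best constant hypothesis on such a region.

A \emph{channel} is a nonnegative matrix $K\in\R^{Y\times Y'}$. After scaling, it describes a filter that replaces the label $y$ by $y'$ with probability $K(y,y')$ and discards the example with the remaining probability. A profile is \emph{stuck} if, for every channel, the filtered data are either illegal for $W$ or admit a constant hypothesis that satisfies $W$ (see Definition~\ref{def:stuck}). Define
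\[
\val(W,G)=\sup\{G(\pi):\pi\text{ is stuck}\}.
\]

\begin{theorem}[Main Result]\label{thm:main}
Fix a feasible guarantee $W$ and any guarantee $G$.
\begin{enumerate}
\item[(a)] There is a booster that, given black-box access to a $W$-learner for any class, achieves $G$-excess at most $\val(W,G)+\eps$ with probability $1-\delta$. It runs in polynomial time if the learner does.
\item[(b)] On the domain $\{0,1\}^n$, every black-box booster that uses at most $2^{n/4}$ examples and calls has worst-case expected excess at least $\val(W,G)-o(1)$. This holds even for learners of polynomial sample complexity.
\end{enumerate}
\end{theorem}

Thus $G$-learning has an efficient black-box reduction to $W$-learning if and only if $\val(W,G)\le0$. This condition is decidable (Section~\ref{sec:prelim}).

Our second result fixes the number $T$ of calls. Say that $W$ has \emph{slack} if for every $c$ some $a_c\in\Delta(A')$ of full support satisfies $W(a_c,c,\nu)\le0$ for all $\nu$. In words, a noisy copy of the target is an acceptable answer, as is typical for weak learners. The quantity $\val_T$ below is the analogue of $\val$ in which the learner may reveal some information at each call (Definition~\ref{def:script}).

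\begin{theorem}[Optimal Round Complexity]\label{thm:rounds}
Let $W$ be feasible with slack, and fix $G$ and $T$. The infimum of the worst-case expected excess over black-box boosters making $T$ calls is exactly $\val_T(W,G)$.
\end{theorem}

\paragraph{Application: Halfspaces.}
For halfspaces, boosting a Massart learner is optimal even in comparison with algorithms that exploit the structure of the class, at least in the statistical query (SQ) model. Let $V=Y=\{\pm1\}$ and write a type as $(c,q)$, where $q=\nu(+1)$. Let $I_c$ be the interval of legal values of $q$, and put $p(\pi)=\E_\pi[q]$. Define
\[
\hs(G)=\max\{G(\pi):p(\pi)\in I_+\cup I_-\}.
\]

\begin{theorem}[Halfspaces with General Label Noise]\label{thm:half}
Fix any guarantee $G$ with $V=Y=\{\pm1\}$. Halfspaces in $\R^d$ are learnable to excess $\hs(G)+\eps$ in polynomial time. For each constant $\eps>0$, an SQ algorithm with expected excess at most $\hs(G)-\eps$ needs $Q$ queries or tolerance $1/Q$, where $Q=\exp(\Omega((\log d/\log\log d)^2))$.
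\end{theorem}

For example, if the noise rates lie in $[\eta_1,\eta_2]\subset[0,1/2)$, the optimal error with respect to $f$ is $\min\{\frac12,\frac{\eta_2-\eta_1}{1-\eta_1-\eta_2}\}$. If negative points are never marked and each positive point is marked with an unknown probability in $[q_1,q_2]$, it is $\min\{\frac12,1-\frac{q_1}{q_2}\}$.

\paragraph{Application: Particular Noise Models.}
Section~\ref{sec:apps} derives the following consequences.
\begin{itemize}
\item With $k$ classes, a Massart weak learner of accuracy $1/k+\gamma$ can be boosted to error $\eta+\eps$ in time polynomial in $k$.
\item Under Tsybakov noise, boosting cannot increase the advantage by more than a constant factor. It becomes possible again if the weak learner tolerates a few adversarial labels.
\item Agnostic boosting requires $\widetilde\Omega(1/(\gamma\eps)^2)$ calls, which matches the booster of~\cite{KK09}.
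\item An agnostic learner can be efficiently converted into a learner for any feasible guarantee.
\end{itemize}

\paragraph{Scope.}
In Theorem~\ref{thm:main} the guarantees are fixed, and the degree of the polynomial depends on them. Lemmas~\ref{lem:transfer} and~\ref{lem:hedge} have absolute constants, so they also apply when parameters vary. Our hypotheses are randomized. In Theorem~\ref{thm:rounds}, a booster must succeed whenever every call is answered by a valid learner, so the learner may depend on the index of the call.

\subsection{Overview of Techniques}

\paragraph{Boosting Algorithm Approach.}
The booster never sees the type of an example. In general, it can therefore test neither the base hypotheses nor its own. Our algorithm performs no tests. For each point $x$, it maintains a belief about the type of $x$, computed by multiplicative weights from the earlier hypotheses. If some action is good under this belief, the algorithm records that action and withholds $x$ from the learner. Otherwise the belief is not stuck, and the algorithm passes the label through a channel after which every answer would violate $W$ under the belief. The learner's answers do satisfy $W$ under the true types, so the beliefs improve on average.

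A channel may become legal only after some type has been ruled out. We handle this with extra actions that declare a type absent, followed by a recursion on the remaining types. The {\L}ojasiewicz inequality keeps every step polynomial.

\paragraph{Error Lower Bound.}
We give the points independent random types drawn from a stuck profile. The booster knows at most one noisy label for each point. Hence any sample that it assembles looks like the output of a channel, apart from points that it repeats many times. By the minimax theorem, one fixed random action is a valid answer for all channels. The adversarial learner gives this answer unless the sample fails to look like a channel output. It is therefore correct on all distributions, yet reveals nothing to the booster.

\subsection{Comparison with Prior Work}

The closest works are \cite{KS03} and \cite{DIK21}, which prove matching bounds for RCN and for Massart noise. We take from them the use of random targets in the lower bound. From~\cite{DIK21} we also take the withholding of confident examples and the separate treatment of heavy points. Their adversarial learners succeed on the distributions that an efficient booster produces. Ours succeeds on every distribution, and the booster may submit arbitrary samples.

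For noiseless labels, Mukherjee and Schapire~\cite{MS13} and Bressan et al.~\cite{BBC25,BBC26} characterize boostable multiclass, cost-sensitive, and multi-objective guarantees. In that setting the type of a training example is visible. Our one-point game extends the majority-vote game~\cite{Fre95} and drifting games~\cite{Sch01} to hidden types. Our strategy for it is an approachability argument in the sense of~\cite{Bla56}; see also~\cite{BCHM20} for boosting by regret minimization. Relabeling was used for boosting in~\cite{KK09,Fel10}, and our recursion resembles the elimination of labels in~\cite{BDMM23}.

Gopalan, Prabhakaran, and Tankala~\cite{GPT26} use input-dependent label channels to generalize the hard-core lemma. Their duality characterizes the best convex loss that a function class attains on a given distribution. Our question concerns what can be extracted from a learner whose promise involves an unobserved target.

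For halfspaces, the polynomial-time algorithms for RCN and Massart noise are due to~\cite{BFKV98,DGT19}. Hardness is known for agnostic noise~\cite{Dan16} and Massart noise~\cite{DK22,NT22}. Our SQ lower bound follows the hidden-direction method of~\cite{DKS17,DK22,NT22}. The new ingredient is a high-pass filter that realizes an arbitrary profile.

\subsection{Organization}
Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:alg} presents the booster, and Section~\ref{sec:rounds} treats a fixed number of calls. Section~\ref{sec:lb} proves both black-box lower bounds. Sections~\ref{sec:half} and~\ref{sec:apps} contain the applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Guarantees and Profiles}

We scale the guarantees so that $|G|\le1$ and $|W|\le1$ wherever they are finite. We extend them linearly to mixed actions. We also extend them to unnormalized label distributions, by $W(a,c,t\nu)=tW(a,c,\nu)$ for $t>0$ and $W(a,c,0)=0$. Then $W(a,c,\cdot)$ is concave and positively homogeneous, so
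\begin{equation}\label{eq:jensen}
\E\,W(a,c,u)\le W(a,c,\E u)\qquad\text{and}\qquad\sum_iW(a,c,u_i)\le W\Big(a,c,\sum_iu_i\Big).
\end{equation}
It is finite exactly on a polyhedral cone $P_c$, and it is Lipschitz there. The same statements hold for $G$.

For $z=(c,\nu)$, write $W(a,zK)=W(a,c,\nu K)$. Put $W(a,\pi K)=\E_{z\sim\pi}W(a,zK)$, where types of probability zero are ignored, and $W(\pi K)=\min_aW(a,\pi K)$. For a finite set $S$ of types, $\K_S$ is the convex cone of channels with $W(a,zK)>-\infty$ for all $z\in S$. A channel is \emph{substochastic} if its row sums are at most $1$.

\begin{definition}[Stuck Profile]\label{def:stuck}
A profile $\pi$ is stuck if $W(\pi K)\le0$ for every channel $K$.
\end{definition}

If $W$ is feasible, every point mass is stuck. In particular, $\val(W,G)\in[-1,1]$.

\begin{definition}[Script]\label{def:script}
A \emph{$T$-step script} is a finitely supported distribution $\mu$ on tuples $(z,a_1,\dots,a_T)$, where $z$ is a type and $a_t\in A'$. It is \emph{admissible} if
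\[
\E_\mu[W(a_t,zK)\mid a_1,\dots,a_{t-1}]\le0
\]
for every $t$, every history of positive probability, and every channel $K$. Put
\[
G(\mu)=\E_\mu\Big[\min_{b\in A}\E_\mu[G(b,z)\mid a_1,\dots,a_T]\Big],
\]
and let $\val_T(W,G)$ be the supremum of $G(\mu)$ over admissible $T$-step scripts.
\end{definition}

Let $Z$ be the finite set of types given by the vertices of the epigraphs of the functions $\phi(c,\cdot)$ of $G$. Every type is a mixture of types in $Z$ with the same $c$, and the mixture can be chosen to preserve the allowance. So a legal input can be generated as follows: draw $x$, then draw $z=(f(x),\nu)\in Z$ from a law depending on $x$, and then draw $y\sim\nu$. In this representation, $G(h;f,D)=\E\,G(h(x),z)$. We call a law of $(x,z,y)$ of this form an \emph{$S$-instance} if $z\in S$ always.

Splitting the types of a profile in this way preserves $G(\pi)$. By~\eqref{eq:jensen}, it does not increase $W(\pi K)$. Hence the supremum defining $\val$ may be taken over $\Delta(Z)$. By quantifier elimination over the reals, $\val(W,G)$ is a computable algebraic number.

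\subsection{Boosters and Standard Tools}

A \emph{black-box booster} draws examples, calls the learner with samples and parameters of its choice, and evaluates the returned hypotheses. It must work for every class and every $W$-learner for that class. A learner is efficient if, on all samples, its running time and the evaluation time of its hypothesis are polynomial in the instance size, $1/\eps$, and $1/\delta$.

We use the minimax theorem for continuous concave-convex functions on convex sets, one of which is compact. We also use the following facts. All distances are in $\ell_1$.

\begin{fact}[Multiplicative Weights~\cite{FS97}]\label{fact:hedge}
Let $g_1,\dots,g_T\in[-R,R]^S$, and let $\pi_t\propto\exp(\lambda\sum_{s<t}g_s)$ with $\lambda=R^{-1}\sqrt{2\ln|S|/T}$. Then $\max_z\sum_tg_t(z)\le\sum_t\langle\pi_t,g_t\rangle+R\sqrt{2T\ln|S|}$.
\end{fact}

\begin{fact}[Hoffman~\cite{Hof52}]\label{fact:hoffman}
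For fixed polyhedral cones $Q_1,\dots,Q_r$, we have $\dist(u,\bigcap_iQ_i)=O(\sum_i\dist(u,Q_i))$, uniformly in $u$.
\end{fact}

\begin{fact}[{\L}ojasiewicz; {\cite[Corollary 2.6.7]{BCR98}}]\label{fact:loj}
Let $F,M\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $F$ vanishes wherever $M$ does, then $F^N\le CM$ for some constants $N$ and $C$.
\end{fact}

\section{Boosting Algorithm}\label{sec:alg}

In this section we prove Theorem~\ref{thm:main}(a). We first reduce boosting to a game on one point, then give a strategy for that game, and finally carry out the recursion on types.

\subsection{The One-Point Game}

Fix a finite set $S$ of types, a finite action set $B$, and a loss $\Gamma:B\times S\to\R$. In round $t=1,\dots,T$, the booster chooses $K_t\in\K_S$ and receives an answer $a_t\in A'$. At the end it chooses $b\in\Delta(B)$. A \emph{strategy} specifies $K_t$ as a function of $a_1,\dots,a_{t-1}$, and $b$ as a function of $a_1,\dots,a_T$. Its \emph{cost} is
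\[
\max_{z\in S,\ a_1,\dots,a_T}\Big[\Gamma(b,z)-\sum_{t=1}^TW(a_t,zK_t)\Big].
\]

\subsection{Description of Boosting Algorithm}

Fix a strategy, and let $\Lambda\ge1/T$ bound the row sums of its channels. Put $\eps'=\eps/(T\Lambda)$. Let $m$ be the learner's sample size for accuracy $\eps'$ and failure probability $\delta/(2T)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm} $\mathtt{Channel\mbox{-}Boost}$. For $t=1,\dots,T$:
\begin{enumerate}
\item Draw $O((m+\log(T/\delta))/\eps')$ fresh examples.
\item For each example $(x,y)$, compute $a_s=h_s(x)$ for $s<t$, using fresh coins. Let $K_t$ be the channel that the strategy plays after these answers. Keep $(x,y')$ with probability $K_t(y,y')/\Lambda$, for each $y'\in Y'$, and otherwise discard the example.
\item If at least $m$ examples survive, run the learner on the first $m$ to obtain $h_t$. Otherwise let $h_t$ be any constant.
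\end{enumerate}
Return the hypothesis $H$ that draws its action from $b(h_1(x),\dots,h_T(x))$.
\end{minipage}}
\end{center}

\begin{lemma}[Strategies give boosters]\label{lem:transfer}
On every $S$-instance with $f\in\C$, with probability $1-\delta$, the loss $\E\,\Gamma(H(x),z)$ is at most the cost of the strategy plus $\eps$.
\end{lemma}

\begin{proof}
Let $\rho_t$ be the survival probability in round $t$, and let $D_t$ be the law of a surviving example. The unnormalized law of the surviving label at $x$ is $\E[\nu K_t\mid x]/\Lambda$, where $z=(f(x),\nu)$. Given $x$, the answer $a_t=h_t(x)$ is independent of $(z,K_t)$. So~\eqref{eq:jensen} gives
\[
\E\,W(a_t,zK_t)\le\E\,W\big(h_t(x),f(x),\E[\nu K_t\mid x]\big)=\Lambda\rho_t\,W(h_t;f,D_t).
\]
If $\rho_t\le\eps'$, the right side is at most $\Lambda\eps'$. Otherwise, except with probability $\delta/T$, at least $m$ examples survive and the learner succeeds. The right side is then again at most $\Lambda\eps'$. Therefore $\sum_t\E\,W(a_t,zK_t)\le\eps$. Taking expectations in the definition of cost completes the proof.
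\end{proof}

\subsection{A Strategy from Multiplicative Weights}

\begin{lemma}[Predict or query]\label{lem:hedge}
Let $|\Gamma|\le R$ with $R\ge1$, and let $0<\sigma\le1$. Suppose that for each $\pi\in\Delta(S)$ we can find
\begin{enumerate}
\item[(i)] an action $b$ with $\E_{z\sim\pi}\Gamma(b,z)\le0$, or
\item[(ii)] a substochastic $K\in\K_S$ with $W(\pi K)\ge\sigma$.
\end{enumerate}
Then there is a strategy of cost at most $\eps$ with $T=O(R^2\log(2|S|)/(\sigma\eps)^2)$ and $T\Lambda=R/\sigma$.
\end{lemma}

\begin{proof}
Run multiplicative weights on $S$, and let $\pi_t$ be its distribution in round $t$. If (i) holds for $\pi_t$, set
\[
K_t=0,\qquad b_t=b,\qquad g_t(z)=\Gamma(b,z).
\]
Otherwise let $b_t$ be arbitrary, and set
\[
K_t=\frac{R}{\sigma T}K,\qquad g_t(z)=R-\frac R\sigma W(a_t,zK).
\]
In both cases, and for every answer $a_t$, we have
\[
\langle\pi_t,g_t\rangle\le0,\qquad|g_t(z)|\le2R/\sigma,\qquad\Gamma(b_t,z)-T\,W(a_t,zK_t)\le g_t(z).
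\]
Let the final action be the uniform mixture of $b_1,\dots,b_T$. By Fact~\ref{fact:hedge}, the cost is at most $(2R/\sigma)\sqrt{2\ln|S|/T}$.
\end{proof}

In an implementation, we round $\pi_t$ to inverse-polynomial precision before choosing $b$ or $K$. This changes $\langle\pi_t,g_t\rangle$ by at most $\eps$, and the channels remain in $\K_S$.

\subsection{Boosting Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $v=\val(W,G)$. We show, by induction on $|S|$, that for each nonempty $S\subseteq Z$ an efficient algorithm achieves $\E\,G(H(x),z)\le v+\eps$ on $S$-instances. The case $S=Z$ is the theorem. If $|S|=1$, the only profile is stuck, so a constant hypothesis suffices.

Let $|S|>1$. For $\pi\in\Delta(S)$, define
\[
M(\pi)=\max\{W(\pi K):K\in\K_S\text{ substochastic}\},\qquad
F(\pi)=\min\Big\{(G(\pi)-v)_+,\ \min_{z\in S}\pi(z)\Big\}.
\]
Both functions are nonnegative, Lipschitz, and semialgebraic. Suppose that $M(\pi)=0$ and that $\pi$ has full support. Channels outside $\K_S$ give $W(\pi K)=-\infty$, so $\pi$ is stuck and $G(\pi)\le v$. Hence $F$ vanishes wherever $M$ does. Fact~\ref{fact:loj} gives $M\ge F^N/C$, where we may assume $C\ge1$.

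\emph{Ruling out a type.} Let $m'\ge1$ bound the sample sizes of the algorithms for the sets $S\setminus\{z\}$ with parameters $\eps,\delta$. Put $J=m'/(\eps^2\delta)$. Let $B=A\cup\{\drop_{z'}:z'\in S\}$, and define
\[
\Gamma(a,z)=G(a,z)-v-\eps\quad(a\in A),\qquad\Gamma(\drop_{z'},z)=J\cdot\one[z=z']-\eps.
\]
If $F(\pi)\le\eps/J$, then condition (i) of Lemma~\ref{lem:hedge} holds. Otherwise (ii) holds with $\sigma=(\eps/J)^N/C$, and the channel is found by a linear program of constant size. Lemmas~\ref{lem:transfer} and~\ref{lem:hedge} give, with probability $1-\delta$, a hypothesis $H_0$ with $\E\,\Gamma(H_0(x),z)\le\eps$. Equivalently,
\[
\E\big[(G(H_0(x),z)-v)\,\one[H_0(x)\in A]\big]+J\Pr[H_0(x)=\drop_z]\le2\eps,
\]
where $z$ is the type of the random example. The first term lies in $[-2,2\eps]$, so $\Pr[H_0(x)=\drop_z]\le4/J$.

\emph{Recursion.} For $z'\in S$, let $E_{z'}$ be the event $H_0(x)=\drop_{z'}$. Draw $O((m'+\log(1/\delta))/\eps)$ fresh examples and keep those on which $E_{z'}$ occurs. If at least $m'$ are kept, run the algorithm for $S\setminus\{z'\}$ to obtain $H_{z'}$. Otherwise choose $H_{z'}$ arbitrarily. The final hypothesis outputs $H_0(x)$ if this lies in $A$, and outputs $H_{z'}(x)$ on $E_{z'}$.

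If $\Pr[E_{z'}]\le\eps$, this event contributes at most $2\eps$ to $\E[G(H(x),z)-v]$. Otherwise,
\[
\Pr[z=z'\mid E_{z'}]\le\frac4{J\eps}=\frac{4\eps\delta}{m'}.
\]
The law conditioned on $E_{z'}$ is then within total variation $4\eps\delta/m'$ of an $(S\setminus\{z'\})$-instance, obtained by conditioning also on $z\ne z'$. Samples of size $m'$ from these two laws are within total variation $4\delta$. So, with probability $1-O(\delta)$, the conditional loss of $H_{z'}$ is at most $v+O(\eps)$.

Summing over $z'$ gives loss $v+O(|S|\eps)$ with probability $1-O(|S|\delta)$, and we rescale $\eps$ and $\delta$. Each level of the recursion increases the complexity polynomially, and there are at most $|Z|$ levels.
\end{proof}

\section{Optimal Round Complexity}\label{sec:rounds}

The next lemma and Lemma~\ref{lem:transfer} give the upper bound in Theorem~\ref{thm:rounds}.

\begin{lemma}[Value of the game]
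Suppose that $W$ has slack. In the $T$-round game with $S=Z$ and $\Gamma=G$, the infimum of the cost is at most $\val_T(W,G)$.
\end{lemma}

\begin{proof}
The strategies form a convex set. For fixed $(z,a_1,\dots,a_T)$, the payoff $G(b,z)-\sum_tW(a_t,zK_t)$ is convex and continuous in the strategy. By the minimax theorem, the infimum of the cost equals
\[
\sup_\mu\ \inf_{\text{strategies}}\ \E_\mu\Big[G(b,z)-\sum_tW(a_t,zK_t)\Big],
\]
where $\mu$ ranges over distributions on $Z\times(A')^T$. A strategy chooses its channels from a cone, separately for each history. So the inner infimum equals $G(\mu)$ if
\begin{equation}\label{eq:adm}
\E_\mu\big[W(a_t,zK)\,\one[(a_1,\dots,a_{t-1})=w]\big]\le0\quad\text{for all }t,\ w,\text{ and }K\in\K_Z,
\end{equation}
and it equals $-\infty$ otherwise.

Let $\mu'$ draw $z=(c,\nu)$ uniformly from $Z$, and then draw the answers independently from the mixed action $a_c$ provided by slack. This script has full support and satisfies~\eqref{eq:adm}. If $\mu$ satisfies~\eqref{eq:adm}, then so does $(1-\theta)\mu+\theta\mu'$. For $\theta>0$ this mixture has full support, so channels outside $\K_Z$ give $-\infty$ and the mixture is admissible. Letting $\theta\to0$ gives $G(\mu)\le\val_T(W,G)$.
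\end{proof}

\section{Lower Bound on Error for Black-Box Boosting}\label{sec:lb}

The following theorem completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:rounds}. It does not restrict the running time of the booster.

\begin{theorem}[Error Lower Bound]\label{thm:lb}
Let $W$ be feasible and $X=\{0,1\}^n$. Fix (a) a stuck profile $\pi$, or (b) an admissible $T$-step script $\mu$. There are a random legal input $(f,D)$ and a $W$-learner for $\{f\}$, with sample complexity $\mathrm{poly}(n,1/\eps,\log(1/\delta))$, such that every booster using at most $2^{n/4}$ examples has expected excess at least
\begin{enumerate}
\item[(a)] $G(\pi)-o(1)$, if it makes at most $2^{n/4}$ calls;
\item[(b)] $G(\mu)-o(1)$, if it makes at most $T$ calls.
\end{enumerate}
The learner depends on the index of the call only in case (b).
\end{theorem}

\subsection{Adversarial Distribution}

We treat the two cases together. In case (a), apply the minimax theorem to mixed actions and substochastic channels in $\K_{\mathrm{supp}(\pi)}$. It gives a single $a^*\in\Delta(A')$ with $W(a^*,\pi K)\le0$ for all channels $K$. We regard $\pi$ as an admissible script $\mu$ of unlimited length, in which every answer is the fixed mixed action $a^*$. Then $G(\mu)=G(\pi)$.

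For each $x\in X$, independently draw a \emph{state} $\xi(x)=(z(x),a_1(x),a_2(x),\dots)$ from $\mu$. Define $(f(x),\nu_x)=z(x)$, and let $x$ be uniform under $D$. The number of states is a constant. Let $r$ be the number of pairs consisting of a state and a label in $Y'$. Define the polyhedral cone
\[
\U_t=\big\{(\mu(\xi)\,\nu K_{a_1,\dots,a_{t-1}})_\xi\big\}\subseteq\R^r.
\]
Here $\xi=((c,\nu),a_1,a_2,\dots)$, and there is one arbitrary channel $K_w$ for each history $w$. Admissibility implies that
\begin{equation}\label{eq:psi}
\Psi_t(u):=\sum_\xi W(a_t,c,u_\xi)\le0\qquad\text{for all }u\in\U_t.
\end{equation}

\subsection{Adversarial Learner}

\begin{lemma}[Local rule]\label{lem:local}
For each nonnegative $\hat u\in\R^{Y'}$ and each $\beta>0$, there is a mixed action $a(\hat u,\beta)$ such that $W(a(\hat u,\beta),c,u)\le O(\beta)$ for all $c$ and all nonnegative $u$ with $\|u-\hat u\|_1\le\beta$.
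\end{lemma}

\begin{proof}
Only values $c$ with $\dist(\hat u,P_c)\le\beta$ matter. By Fact~\ref{fact:hoffman}, some $\tilde u$ within $O(\beta)$ of $\hat u$ lies in all of these cones. Feasibility gives a mixed action $a$ with $W(a,c,\tilde u)\le0$ for all $c$. The claim follows because $W(a,c,\cdot)$ is Lipschitz on $P_c$.
\end{proof}

On call $t$ with accuracy $\eps$, the learner sets $\zeta$ to a small constant multiple of $\eps$, and puts $\tau=\zeta^2/(r^2n)$. Let $\hat u_x(y')$ be the frequency of $(x,y')$ in its sample. Call $x$ \emph{heavy} if $\|\hat u_x\|_1>\tau$, and \emph{light} otherwise. Let $\hat u_\xi$ be the sum of $\hat u_x$ over the light points of state $\xi$, and put $\hat u=(\hat u_\xi)_\xi$. The sample is \emph{typical} if $\dist(\hat u,\U_t)\le\zeta$. The learner returns
\[
h(x)=\begin{cases}
a(\hat u_x,\zeta\tau)&\text{if $x$ is heavy,}\\
a_t(x)&\text{if $x$ is light and the sample is typical,}\\
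a(\hat u_{\xi(x)},2\zeta)&\text{if $x$ is light and the sample is not typical.}
\end{cases}
\]

\begin{lemma}[Validity]
For every table $\xi(\cdot)$ and every $t$, this is a $W$-learner for $\{f\}$ with the stated sample complexity.
\end{lemma}

\begin{proof}
Let the sample be drawn i.i.d.\ from any distribution on $X\times Y'$. Define $u_x$ and $u=(u_\xi)_\xi$ from the true probabilities, using the same set of light points. By Hoeffding's inequality and a union bound, a sample of the stated size has two properties with probability $1-\delta$. First, $\|\hat u_x-u_x\|_1\le\zeta\tau$ for all $x$. Second, the empirical law of $(\xi(x),y')$ is within $\zeta$ of the true law. There are at most $1/\tau$ heavy points, so $\|\hat u-u\|_1\le2\zeta$.

The excess of $h$ is $\sum_xW(h(x),f(x),u_x)$. By Lemma~\ref{lem:local}, the heavy points contribute at most $O(\zeta)$. If the sample is not typical, the light points contribute at most $O(\zeta)$, by~\eqref{eq:jensen} and the same lemma.

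If the sample is typical, the light points contribute at most $\Psi_t(u)$, and $\dist(u,\U_t)\le3\zeta$. The function $\Psi_t$ is Lipschitz on a polyhedral cone $P$ and is $-\infty$ outside it. If $u\in P$, Fact~\ref{fact:hoffman} gives $\dist(u,\U_t\cap P)=O(\zeta)$. Hence $\Psi_t(u)\le O(\zeta)$ by~\eqref{eq:psi}.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider an ideal experiment with two changes. First, we draw one label $y_0(x)\sim\nu_x$ for each $x$ in advance, and the examples have the form $(x,y_0(x))$. Second, the learner always acts as if its sample were typical. The real and ideal experiments can be coupled to agree unless an example point repeats or some sample is not typical. A repetition has probability at most $2^{-n/2}$.

In the ideal experiment, fix a call $t$. Condition on the booster's coins, the example points, and the entire tables $y_0,a_1,\dots,a_{t-1}$. These determine all earlier answers, and hence the sample and the parameters of call $t$. The states remain independent. A point with history $w$ and label $y$ has state $\xi=((c,\nu),w,\dots)$ with probability $\mu(\xi)\nu(y)/\Pr[w,y]$. It follows that $\E\hat u\in\U_t$, as witnessed by the channels
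\[
K_w(y,y')=\frac1{\Pr[w,y]}\sum_x\hat u_x(y').
\]
The sum is over light points with history $w$ and $y_0(x)=y$, and the entry is zero if $\Pr[w,y]=0$.

Each coordinate of $\hat u$ is a sum of independent terms $\hat u_x(y')\one[\xi(x)=\xi]$ over light points, and $\sum_x\hat u_x(y')^2\le\tau$. By Hoeffding's inequality, it deviates from its mean by more than $\zeta/r$ with probability at most $2e^{-2n}$. A union bound over coordinates and calls shows that all samples are typical with probability $1-o(1)$.

Finally, draw a uniform test point $x$. With probability $1-o(1)$ it is not an example point. In the ideal experiment, the booster's view is determined by its coins, its examples, and the answer tables. Given these, $z(x)$ has the law of $z$ under $\mu$ conditioned on the answers at $x$. Therefore $\E\,G(H(x),z(x))\ge G(\mu)-o(1)$.
\end{proof}

\begin{remark}
For Theorem~\ref{thm:main}(b), we may take $\pi$ to have algebraic coordinates. The learner then runs in polynomial time given oracle access to $\xi(\cdot)$. For a polynomial-time booster, so does the whole experiment. If one-way functions exist, we may therefore generate $\xi(\cdot)$ by a pseudorandom function, as in~\cite{KS03,DIK21}. The target and the learner then have circuits of polynomial size.
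\end{remark}

\section{Application: Halfspaces with General Label Noise}\label{sec:half}

In this section we prove Theorem~\ref{thm:half}.

\subsection{Upper Bound}

Halfspaces with Massart noise at most $1/2-\alpha$ can be learned to error $1/2-\alpha+\eps$ in time polynomial in $d$, $1/\eps$, and the bit complexity of the examples~\cite{DGT19}. A strongly polynomial algorithm is given in~\cite{DTK23}. Let $W$ be this guarantee. We verify the hypothesis of Lemma~\ref{lem:hedge} for $S=Z$ and $\Gamma=G-\hs(G)-\eps$.

If $I_+$ and $I_-$ intersect, their union contains $p(\pi)$ for every $\pi$, so (i) always holds. Otherwise, after flipping the labels if necessary, $l=\max I_-<r=\min I_+$. Set $\alpha=\eps(r-l)/4$ and write $p=p(\pi)$.

Suppose that $p\in[l+2\alpha,r-2\alpha]$. Use the \emph{centering channel}, which keeps every example and outputs $y'\in\{\pm1\}$ with mean $\one[y=+1]-p$. At a type $(c,q)$ we have $c\,\E y'=c(q-p)\ge2\alpha$, so the channel lies in $\K_Z$. The new label is unbiased under $\pi$, so $W(\pi K)=\alpha$. Thus (ii) holds with $\sigma=\alpha$.

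If $l<p<l+2\alpha$, we can bring $p$ into $I_-$ by moving mass at most $2\alpha/(r-l)=\eps/2$ from positive types to the type $(-1,l)$. Hence $G(\pi)\le\hs(G)+\eps$, and (i) holds. The case $r-2\alpha<p<r$ is symmetric. All remaining values of $p$ lie in $I_+\cup I_-$. Lemmas~\ref{lem:transfer} and~\ref{lem:hedge} now give the algorithm.

\subsection{Statistical Query Lower Bound}

An SQ algorithm may ask for the expectation of any function of $(x,y)$ with values in $[-1,1]$. The answer is correct up to an additive tolerance.

\paragraph{The Profile.}
Take a profile attaining $\hs(G)$. By symmetry, assume that $p\in I_-$. Add mass $\eps$ at the negative type whose $q$ is the midpoint of $I_-$, renormalize, and merge all types with the same value of $c$. By~\eqref{eq:jensen}, the resulting profile $\pi$ has $G(\pi)\ge\hs(G)-2\eps$. It puts mass $\lambda<1$ on a type $(+1,q_+)$ and the remaining mass on a type $(-1,q_-)$. Both $q_-$ and $p=q_-+\lambda(q_+-q_-)$ lie in the relative interior of $I_-$.

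\paragraph{A One-Dimensional Construction.}
Let $n$ be large, and let $\omega=\beta/\sqrt n$ for a small constant $\beta$. Choose a multiple $R=O(1)$ of $\omega$ such that a standard Gaussian lies outside $[-R,R]$ with probability at most $\eps$. Define
\[
\chi(t)=\one[t\bmod\omega\in(0,\lambda\omega)],\qquad
g(t)=(q_+-q_-)(\chi(t)-\lambda)\,\one[|t|\le R].
\]
Call $t$ \emph{positive} if $|t|\le R$ and $\chi(t)=1$. Then $p+g$ equals $q_+$ at positive points, $q_-$ on the rest of $[-R,R]$, and $p$ outside this interval.

We remove the low frequencies of $g$ by changing it only at negative points. Fix a real Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\kappa_n(t)=\sqrt n\,\kappa(\sqrt n\,t)$, and define
\[
g_0=g*\kappa_n,\qquad F=g-g_0\cdot\frac{1-\chi}{1-\lambda}.
\]
The antiderivative of $g$ is bounded by $\omega$, so $\|g_0\|_\infty\le\beta\|\kappa'\|_1$. For small $\beta$, we therefore have $p+F(t)\in I_-$ at every negative point. If $I_-$ is a single point, this holds because $g\equiv0$. At positive points, $p+F(t)=q_+$.

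The function $(1-\chi)/(1-\lambda)$ has mean $1$, and its other frequencies are the nonzero multiples of $2\pi/\omega\ge3\sqrt n$. The transform $\hat g_0$ is supported in $[-2\sqrt n,2\sqrt n]$ and equals $\hat g$ on $[-\sqrt n,\sqrt n]$. Hence $\hat F$ vanishes on $[-\sqrt n,\sqrt n]$. Also $\|F\|_1=O(1)$ and $\|F\|_\infty\le1$.

\paragraph{The Hard Instances.}
For a unit vector $v\in\R^n$, write $F_v(x)=F(v\cdot x)$ and $\chi_v(x)=\chi(v\cdot x)$. Under $D_v$, draw $x\sim N(0,I_n)$ and set $\Pr[y=+1\mid x]=p+F_v(x)$. Let $f_v(x)=+1$ exactly when $v\cdot x$ is a positive point. This input is legal. The positive points form $O(\sqrt n)$ intervals, so $f_v$ is the sign of a polynomial of degree $O(\sqrt n)$. It is thus a halfspace in $d=n^{O(\sqrt n)}$ monomial features. For a given $d$, we may take $n=\Theta((\log d/\log\log d)^2)$ and pad with zero coordinates.

Fix a set $\mathcal V$ of $2^{\Omega(n)}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. Random unit vectors have this property.

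\begin{lemma}[Near-orthogonality]\label{lem:orth}
There is a constant $\beta'>0$ such that, for large $n$ and every $\psi:\R^n\to[-2,2]$, all but an $e^{-2\beta'n}$ fraction of $v\in\mathcal V$ satisfy
\[
|\E[\psi F_v]|\le e^{-\beta'n}\qquad\text{and}\qquad|\E[\psi(\chi_v-\lambda)]|\le e^{-\beta'n}.
\]
\end{lemma}

\begin{proof}
Let $v\ne w$ be in $\mathcal V$. Given $v\cdot x$, the variable $w\cdot x$ is Gaussian with variance at least $3/4$. Fourier inversion gives
\[
\big|\E[F_w\mid v\cdot x]\big|\le\|F\|_1\int_{|s|\ge\sqrt n}e^{-3s^2/8}\,ds=O(e^{-n/3}).
\]
So the Gram matrix of the functions $F_v$ has norm at most $1+|\mathcal V|\cdot O(e^{-n/3})$. The average of $\E[\psi F_v]^2$ over $v$ is therefore $e^{-\Omega(n)}$. The same argument applies to $\chi-\lambda$, using its Fourier series, whose frequencies are the nonzero multiples of $2\pi/\omega$. Markov's inequality completes the proof.
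\end{proof}

\paragraph{Putting Everything Together.}
Fix the coins of an algorithm that makes at most $e^{\beta'n}$ queries of tolerance $e^{-\beta'n}$. Answer each query as if $y$ were independent of $x$, with $\Pr[y=+1]=p$. The answer to a query $\varphi$ differs from its expectation under $D_v$ by $\E[(\varphi(x,+1)-\varphi(x,-1))F_v(x)]$. By Lemma~\ref{lem:orth}, all answers are valid for a $1-o(1)$ fraction of $v$. The output $h$ does not depend on $v$.

We next bound the excess of $h$. Put $\psi(x)=G(h(x),+1,q_+)-G(h(x),-1,q_-)$, averaged over the coins of $h$. Since $G$ is Lipschitz in $q$, the tails have mass at most $\eps$, and $\beta$ is small,
\begin{align*}
G(h;f_v,D_v)&\ge\E\big[\chi_v(x)\,G(h(x),+1,q_+)+(1-\chi_v(x))\,G(h(x),-1,q_-)\big]-O(\eps)\\
&\ge G(\pi)+\E[\psi(\chi_v-\lambda)]-O(\eps).
\end{align*}
By Lemma~\ref{lem:orth}, this is at least $\hs(G)-O(\eps)$ for a $1-o(1)$ fraction of $v$. Rescaling $\eps$ proves Theorem~\ref{thm:half}.\qed

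\section{Application: Particular Noise Models}\label{sec:apps}

\subsection{Multiclass Massart Noise}

\begin{corollary}
Let $V=Y=[k]$, and suppose that $\nu_x(f(x))\ge1-\eta>1/2$ for all $x$. Suppose that a weak learner has accuracy $1/k+\gamma$ whenever, at every point, the correct label is more likely than each other label by at least $\alpha=\eps(1-2\eta)/(2k)$. Then $O(\log k/(\gamma\eps)^2)$ calls give misclassification error $\eta+3\eps$, with overhead polynomial in $k$, $1/\gamma$, and $1/\eps$.
\end{corollary}

\begin{proof}
There are at most $k^2$ vertex types. We apply Lemmas~\ref{lem:transfer} and~\ref{lem:hedge} with $\Gamma$ equal to the misclassification error minus $\eta+\eps$. Let $p=\E_\pi[\nu]$. If some $p(j)\ge1-\eta-\eps$, then (i) holds. Otherwise define
\[
s_j(\nu)=\frac{\nu(j)-p(j)}{1-\eta-p(j)},\qquad K(y,j)=\frac{1+\eps s_j(e_y)}{2k}\in[0,1/k],
\]
where $e_y$ is the point mass at $y$. At a type $(c,\nu)$ we have $s_c(\nu)\ge1$, and $s_j(\nu)\le2\eta$ for $j\ne c$. So $(\nu K)(c)-(\nu K)(j)\ge\alpha\ge\alpha\|\nu K\|_1$, and $K$ is legal. Every coordinate of $pK$ equals $1/(2k)$. Hence $W(\pi K)=(1/k+\gamma)/2-1/(2k)=\gamma/2$, which is (ii).
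\end{proof}

Without noise tolerance, accuracy $1/k+\gamma$ is too weak for boosting when $k\ge3$ and $\gamma$ is small~\cite{MS13}.

\subsection{Tsybakov Noise}

Labels are now binary. The Tsybakov condition with parameters $C,\rho>0$ requires that $\eta(x)\le1/2$ and that $\Pr[\eta(x)\ge1/2-t]\le Ct^\rho$ for $0<t<1/2$. The advantage of a hypothesis is $1/2$ minus its misclassification error.

\begin{corollary}
Fix $C,\rho>0$ and $\gamma\le1/8$. Suppose that the weak learner has advantage $\gamma\,\E[1/2-\eta(x)]$ whenever $\eta(x)\le1/2$ for all $x$. On inputs satisfying the Tsybakov condition, every black-box booster with at most $2^{n/4}$ examples and calls has worst-case expected advantage at most $2\gamma+o(1)$.
\end{corollary}

\begin{proof}
Let $\pi$ put a small mass $\theta<C\gamma^\rho$ on the type $(-1,1/2-\gamma)$. Split the remaining mass between $(+1,1)$ and $(-1,0)$ so that $p=1/2-2\gamma$.

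Fix a channel, and let $k(q)$ be its output mass on $+1$ minus its output mass on $-1$, when $\Pr[y=+1]=q$. The function $k$ is affine, with some slope $s$. We have $W(a,zK)=(\gamma c-a)k(q)/2$ if $c\,k(q)\ge0$, and $W(a,zK)=-\infty$ otherwise. If the channel is legal on all three types, then $s\ge0$ and $k(p)\le-\gamma s$. Since $\E|q-p|\le1/2$,
\[
2W(-1,\pi K)=k(p)+\gamma\,\E|k(q)|\le-(1-\gamma)|k(p)|+\gamma s/2\le0.
\]
So $\pi$ is stuck, and its best constant has error $1/2-2\gamma$. Apply Theorem~\ref{thm:lb}(a). Its random input satisfies the Tsybakov condition with probability $1-o(1)$.
\end{proof}

The obstruction disappears if the weak learner tolerates some points with noise above $1/2$.

\begin{corollary}
Let $\kappa\ge1$ and $s(x)=1/2-\eta(x)$. Suppose that the weak learner has advantage $\gamma\,\E[\min\{s(x),\kappa s(x)\}]$ on all inputs, where $0<\gamma\le1$. Then, for every rational $\theta$, it can be efficiently boosted to error $\theta+\kappa\,\E(\eta(x)-\theta)_++\eps$.
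\end{corollary}

\begin{proof}
Let $\pi$ be stuck, and assume by symmetry that $p\le1/2$. After the centering channel, the labels are unbiased and a type has $s=c(q-p)/2\ge(p-\eta)/2$. Hence $\E(p-\eta)_+\le\kappa\,\E(\eta-p)_+$. If $p>\theta$, then
\[
p-\theta\le\E(p-\eta)+\E(\eta-\theta)_+\le(\kappa-1)\E(\eta-p)_++\E(\eta-\theta)_+\le\kappa\,\E(\eta-\theta)_+.
\]
The same bound is trivial if $p\le\theta$. The constant $-1$ has error $p$, so $\val\le0$ and Theorem~\ref{thm:main} applies.
\end{proof}

The infimum of this bound over $\theta$ is the average noise rate on the noisiest $1/\kappa$ fraction of the domain. It equals $\opt$ when $\kappa=1$, and it tends to the Massart bound as $\kappa\to\infty$.

\subsection{Agnostic Noise}

\begin{corollary}
Let $\gamma\le1/2$, and let $\eps$ be small. Boosting a weak agnostic learner with allowance $1/2-\gamma(1/2-\eta)$ to expected error $\opt+\eps$ requires $\Omega(1/(\gamma^2\eps^2\log(1/\eps)))$ calls.
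\end{corollary}

\begin{proof}
We give a script whose types have deterministic labels. Let $\theta=9\eps$ and $\Pr[y=+1]=3/4$. If $y=+1$, set $c=+1$. If $y=-1$, set $c=-1$ with probability $\theta$. Given $y$, draw the answers independently of $c$ and of each other, with mean $\gamma\,\E[c\mid y]$.

For any channel, $W(a_t,zK)$ is $(\gamma c-a_t)$ times a function of $y$. Its conditional mean is zero, so the script is admissible. The target has error $(1-\theta)/4$. Let $P_\pm$ be the law of the answer sequence given $y=\pm1$. The best prediction of $y$ from the answers has error at least
\[
\tfrac14-\tfrac14\Pr_{P_-}[P_-/P_+>3].
\]
Under $P_-$, the log-likelihood ratio is a sum of $T$ independent terms, each of magnitude at most $4\gamma\theta$ and mean $O(\gamma^2\theta^2)$. If $T\gamma^2\theta^2\log(1/\theta)$ is below a small constant, Hoeffding's inequality bounds the displayed probability by $\theta/2$. Then $G(\mu)\ge\theta/8>\eps$, and Theorem~\ref{thm:lb}(b) applies.
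\end{proof}

Our last corollary is in the spirit of omniprediction~\cite{GKR22}. It also covers losses that depend on the unobserved target.

\begin{corollary}
An efficient agnostic learner for $\C$ yields an efficient $G$-learner for $\C$, for every feasible guarantee $G$.
\end{corollary}

\begin{proof}
Here $W(a,c,u)=u(c)-u(a)$. Given a profile $\pi$, draw $(c,\nu)\sim\pi$ and $y\sim\nu$. The channel $K(y,j)=1+\Pr[c=j\mid y]-\Pr[c=j]$ gives $W(\pi K)=\sum_j\mathrm{Var}(\Pr[c=j\mid y])$. So if $\pi$ is stuck, then $c$ and $y$ are independent. Let $p$ be the law of $y$. By~\eqref{eq:jensen} and feasibility, $G(\pi)\le\min_a\E_cG(a,c,p)\le0$. Hence $\val(W,G)\le0$.
\end{proof}

\end{document}
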